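\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}
\title{A Counting Proof of the Convergence Time Bound for Distributed Binary Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the four-state voting algorithm of B\'en\'ezit et al.\ on a connected network of $N$ nodes. At each clock tick, a uniformly random node contacts a uniformly random neighbor. If the initial vote is not tied, every node eventually learns the majority opinion, and Shang et al.\ proved that this takes $O(N^4\log N)$ ticks in expectation. We give a short, self-contained proof that counts the pairs of opinions that have not yet met. Its tools are a time reversal and the Cauchy--Schwarz inequality. With no extra work it yields the sharper bound $O(N^3\log N)$, which the same authors obtained later.
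\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed binary voting, each node of a network starts with the opinion ``\emph{yes}'' or ``\emph{no}'', and all nodes must find the majority by talking to their neighbors. The problem is a basic case of gossip averaging \cite{Boyd} with quantized messages \cite{Kashyap}. B\'en\'ezit et al.\ \cite{Benezit} solved it on every connected graph with only four states per node. Since each contact costs time and energy, one wants to know how many contacts their algorithm needs.

Shang, Cuff, Kulkarni, and Hui \cite{Shang} bounded the expected number by $O(N^4\log N)$. They estimate hitting times through electric networks. They pass to the meeting time of an auxiliary chain using the hidden vertex and potential function of \cite{Coppersmith}, couple that chain to the true one, and then iterate Markov's inequality. Their later bound $O(N^3\log N)$ \cite{Shang2}\cite{Shang3} keeps all these steps and adds an estimate from \cite{Ikeda} on the degrees along a shortest path.

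Two other approaches are close to ours. Draief and Vojnovi\'c \cite{Draief} use a system of differential equations whose matrix changes at random times, and bound the convergence time by eigenvalues of a family of matrices. Rybicki et al.\ \cite{Rybicki} turn this into a bound by the relaxation time, using results on quasistationary exit times. For a different problem, with uniformly chosen edges, Sudo et al.\ \cite[Lemma 4]{Sudo} bound the time until all pairs of swapping tokens have met. They apply the mean return time formula to an augmented chain on pairs of nodes, add hitting times along a path, and iterate Markov's inequality. That method pays a factor of order $N^2$ for the number of states, where ours pays $N$.

In this paper we follow a single number, the expected count of pairs of opinions that have not met. Cutting a time interval at its midpoint writes this number as a sum of squares. Inserting one more tick at the midpoint lowers it by another sum of squares, and Cauchy--Schwarz compares the two sums. Exponential decay follows at once. No hitting time, expected meeting time, auxiliary chain, coupling, or eigenvalue is needed.

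Our contribution is this direct count, Lemma~\ref{decay}. The other ingredients are known. The division into two stages is in \cite{Draief}\cite{Shang}, the reduction to pairwise meetings is in \cite{Shang}, and the degree estimate is the one used in \cite{Ikeda}\cite{Shang3}. Cauchy--Schwarz along a path is the usual proof of a Poincar\'e inequality \cite{Diaconis}, and reversing half of a trajectory is a standard device for reversible processes \cite{Aldous}. The count can be viewed as an elementary counterpart of the eigenvalue estimates in \cite{Draief} and, for independent walks, in \cite{Oliveira}.

Section~\ref{sec:problem} recalls the algorithm, and Section~\ref{main} contains the whole proof. Section~\ref{sec:example} shows how the bound improves when the topology is known. Section~\ref{sec:conclusions} concludes.

\section{Problem Statement}
\label{sec:problem}

We use the model of \cite{Shang}. Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a simple connected graph with $N\ge2$ nodes, and write $\mathcal{N}_i$ for the set of neighbors of $i$. The nodes have independent Poisson clocks of rate 1. A node whose clock ticks activates the edge to a uniformly chosen neighbor. As in \cite{Shang}, time is the total number of ticks. The activated edges $e_1,e_2,\dots$ are therefore independent, and each equals $\{i,j\}\in\mathcal{E}$ with probability
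\begin{equation}\label{weight}
w_{ij}=\frac1N\left(\frac1{|\mathcal{N}_i|}+\frac1{|\mathcal{N}_j|}\right).
\end{equation}

A node holds either a \emph{strong} state $S^\pm=\pm2$ or a \emph{weak} state $W^\pm=\pm1$. Suppose that the ends of the activated edge hold $(a,b)$, ordered so that $|a|\ge|b|$. Their new states are:
\begin{enumerate}
\item $(a,b)$, if $a=b$;
\item $(-b,a)$, if $|a|>|b|$ and $ab<0$;
\item $(b,a)$, if $|a|>|b|$ and $ab>0$;
\item $(\operatorname{sign}b,\operatorname{sign}a)$, if $a=-b$.
\end{enumerate}

Write $|S^\pm(t)|$ for the number of nodes in state $S^\pm$ after $t$ ticks. The initial strong states are the votes, and we assume that $|S^+(0)|\ne|S^-(0)|$. This is automatic in the setting of \cite{Shang}, where $N$ is odd and every node votes.

\begin{mydef}[Convergence Time]
The convergence time $T$ is the first time at which all states have the same sign.
\end{mydef}

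By the update rules, no sign changes after time $T$.

\section{An Upper Bound on the Convergence Time}
\label{main}

We prove the following statement, which contains the $O(N^4\log N)$ bound of \cite[Theorem 1]{Shang}.

\begin{thm}\label{mainth}
On any connected graph with $N\ge2$ nodes, and from any initial states with $|S^+(0)|\ne|S^-(0)|$, the algorithm converges almost surely to the sign of the majority vote, and
\[
\mathbb{E}[T]\le 8\left\lceil 6N^3\ln N\right\rceil .
\]
\end{thm}

\subsection{Definition and Notation}
\label{def}

Place one labeled \emph{token} on each node, and let it carry the state of that node. Whenever an edge is activated, the two tokens at its ends \emph{meet} and exchange places. The motion of the tokens thus depends only on $e_1,e_2,\dots$. Rules 1--4 say that a meeting affects the carried states as follows:
\begin{itemize}
\item two strong tokens of opposite signs both become weak, keeping their signs;
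\item a weak token that meets a strong one takes its sign;
\item nothing else changes.
\end{itemize}

\begin{mydef}[Missed Pairs]
An interval of ticks \emph{misses} an unordered pair of tokens if they do not meet during it. The interval is \emph{complete} if it misses no pair. Let $U_t$ be the expected number of pairs missed by the ticks $1,\dots,t$.
\end{mydef}

Clearly $U_0=\binom N2$ and $U_t$ is nonincreasing. For a function $g:\mathcal{V}\to\mathbb{R}$, put
\[
D(g)=\sum_{\{i,j\}\in\mathcal{E}}w_{ij}\,\bigl(g(i)-g(j)\bigr)^2 .
\]

\subsection{Missed Pairs on the Weighted Graph}

\begin{lem}\label{path}
With $R=3N^2$, for all $g:\mathcal{V}\to\mathbb{R}$ and $x,y\in\mathcal{V}$,
\begin{equation}\label{poincare}
\bigl(g(x)-g(y)\bigr)^2\le R\,D(g).
\end{equation}
\end{lem}

\begin{proof}
Write $g(x)-g(y)$ as a sum of differences along a shortest path $\gamma$ from $x$ to $y$. By Cauchy--Schwarz,
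\begin{equation}\label{cs}
\bigl(g(x)-g(y)\bigr)^2\le D(g)\sum_{\{i,j\}\in\gamma}\frac1{w_{ij}} .
\end{equation}
By (\ref{weight}), $1/w_{ij}\le N|\mathcal{N}_i|$. The degrees of the nodes of $\gamma$ add up to at most $3N$, since a node adjacent to four of them would provide a shortcut. Hence the sum in (\ref{cs}) is at most $3N^2$.
\end{proof}

\begin{lem}\label{decay}
For every integer $t\ge0$,
\[
U_{2t}\le\binom N2 e^{-t/(NR)} .
\]
\end{lem}

\begin{proof}
Fix $t$. For nodes $x\ne y$, let $f(x,y)=f(y,x)$ be the probability that the tokens \emph{starting} at $x$ and $y$ do not meet in $t$ ticks. Set $f(y,y)=0$.

The tokens \emph{ending} at $x$ and $y$ after $t$ ticks have also failed to meet with probability $f(x,y)$. Indeed, performing the exchanges in the order $e_t,\dots,e_1$ retraces the motion with the same meetings, and the reversed sequence has the same distribution as $e_1,\dots,e_t$.

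Consider $2t$ ticks, and identify each pair of tokens by its position $\{x,y\}$ after tick $t$. The two halves of the interval are independent, so
\begin{equation}\label{even}
U_{2t}=\sum_{\{x,y\}}f(x,y)^2=\frac12\sum_{y\in\mathcal{V}}\sum_{x\in\mathcal{V}}f(x,y)^2 .
\end{equation}

Count in the same way for $2t+1$ ticks, conditioning on the middle edge $e_{t+1}=\{i,j\}$. Compare the result with the first sum in (\ref{even}), term by term:
\begin{itemize}
\item a pair $\{x,y\}$ disjoint from $\{i,j\}$ does not move at the middle tick, and still contributes $f(x,y)^2$;
\item for $y\ne i,j$, the pairs $\{i,y\}$ and $\{j,y\}$ trade positions, and together contribute $2f(i,y)f(j,y)$ instead of $f(i,y)^2+f(j,y)^2$;
\item the pair $\{i,j\}$ meets, and contributes $0$ instead of $f(i,j)^2$.
\end{itemize}
The sum therefore drops by
\begin{multline*}
f(i,j)^2+\sum_{y\ne i,j}\bigl(f(i,y)-f(j,y)\bigr)^2\\
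\ge\frac12\sum_{y\in\mathcal{V}}\bigl(f(i,y)-f(j,y)\bigr)^2,
\end{multline*}
where we used that the terms $y=i$ and $y=j$ of the last sum both equal $f(i,j)^2$.

Since $f(y,y)=0$, Lemma~\ref{path} gives $D(f(\cdot,y))\ge f(x,y)^2/R$ for each of the $N$ nodes $x$. Averaging over the middle edge, and then over $x$, we obtain
\begin{align*}
U_{2t}-U_{2t+1}&\ge\frac12\sum_{y\in\mathcal{V}}D\bigl(f(\cdot,y)\bigr)\\
&\ge\frac1{2NR}\sum_{y\in\mathcal{V}}\sum_{x\in\mathcal{V}}f(x,y)^2=\frac{U_{2t}}{NR}.
\end{align*}
Thus $U_{2t+2}\le U_{2t+1}\le e^{-1/(NR)}U_{2t}$, and the lemma follows by induction.
\end{proof}

\subsection{Convergence Speed Analysis}

\begin{proof}[Proof of Theorem~\ref{mainth}]
By symmetry, assume $|S^+(0)|>|S^-(0)|$. Strong states are never created and disappear only in opposite pairs, so some token $p$ carries $S^+$ forever. We claim that all states are positive after any two disjoint complete intervals.

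\emph{Stage 1.} A token carrying $S^-$ at the end of the first interval would have carried it throughout. It would then have made $p$ weak when they met, which is impossible. So no $S^-$ remains, and from then on no positive token can turn negative.

\emph{Stage 2.} During the second interval every other token meets $p$, and is positive from that moment on. This proves the claim.

Now let $t=\lceil 2NR\ln N\rceil$, and divide time into consecutive intervals of $2t$ ticks. Whether an interval is complete depends only on the edges activated in it, because relabeling the tokens does not affect completeness. The intervals are therefore independent trials. By Lemma~\ref{decay}, each fails to be complete with probability at most $U_{2t}<1/2$. The expected number of trials up to the second success is at most $4$, so
\begin{equation}\label{general}
\mathbb{E}[T]\le 4\cdot 2t=8\left\lceil 2NR\ln N\right\rceil .
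\end{equation}
Substituting $R=3N^2$ gives the theorem.
\end{proof}

\section{Networks of Known Topology}
\label{sec:example}

The value of $R$ entered the proof only through (\ref{poincare}). Hence (\ref{general}) holds with any constant $R$ for which the given graph satisfies (\ref{poincare}). This also recovers the topology-dependent bounds of \cite{Shang}.

\subsection{Star Networks}

In a star, every edge has $w_{ij}=1/(N-1)$ and every shortest path has at most two edges. By (\ref{cs}) we may take $R=2(N-1)$. Thus $\mathbb{E}[T]\le8\lceil4N^2\ln N\rceil$, which is the order derived and simulated in \cite{Shang}.

\subsection{Effective Resistance}

Regard the $w_{ij}$ as conductances. By Dirichlet's principle, the effective resistance between $x$ and $y$ is the maximum of $(g(x)-g(y))^2/D(g)$ over nonconstant $g$. The expected round trip of one token between $x$ and $y$ takes $N$ times this resistance \cite[Chapter 3]{Aldous}. The smallest admissible $R$ therefore satisfies $NR\le2\mathcal{H}$, where $\mathcal{H}$ is the largest expected hitting time of one token. So (\ref{general}) gives $\mathbb{E}[T]=O(\mathcal{H}\log N)$, as does the analysis in \cite{Shang}. These two classical facts serve only for this comparison and are not used in Section~\ref{main}.

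\section{Conclusions}
\label{sec:conclusions}

On any connected graph, and for any untied vote, the binary voting algorithm finishes once all pairs of tokens have met in each of two successive intervals. The expected number of missed pairs shrinks by a factor $1-1/(3N^3)$ or better every two ticks, as one sees by inserting a tick in the middle of the interval. These two observations prove the $O(N^4\log N)$ bound of \cite{Shang} in its sharper form $O(N^3\log N)$.

\end{document}
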